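\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{\LARGE \bf The Exact Limit of Coalitional Stability in Curtailment-Proof Cost Sharing for Renewable Energy Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An aggregate of renewable suppliers pays a penalty $q$ per unit of shortfall and earns a bonus $\lambda\in[0,q)$ per unit of surplus. Its cost sharing mechanism should neither drive a group of suppliers away nor reward a supplier for discarding energy. We determine exactly how far these two goals are compatible. A budget balanced mechanism that never rewards curtailment can guarantee every group a fraction $1-\eps$ of the savings it could obtain alone, for every number of suppliers, if and only if
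\[
\eps\ \ge\ \max_{0\le x\le1}\frac{(qx^2-\lambda)(1-x)}{(q-\lambda)(1+x)}.
\]
Without a bonus this limit is $(5\sqrt5-11)/2\approx0.09$. An explicit mechanism attains the limit. We also find the exact limit for proportional mechanisms. In addition, for every forward price between $\lambda$ and $q$ we construct an aggregate of independent suppliers in which no budget balanced mechanism with sufficiently small $\eps$ has a pure strategy Nash equilibrium in contracts.
\end{abstract}

\section{Introduction}
Wind and solar suppliers sell energy before they know how much they will produce, and they settle the difference at unfavorable prices. Inside an aggregate, the surplus of one supplier covers the shortfall of another. A cost sharing mechanism decides who receives the resulting savings.

Harirchi, Vincent and Yang \cite{HVY} studied this problem in a market that pays a bonus for surplus. Their participation requirements protect one supplier at a time. However, a supplier who leaves can take others along and form a smaller aggregate, so it is natural to ask for the same protection for groups. The obstacle is that renewable output is easy to curtail. To protect groups, a mechanism must pay well for surplus when it is scarce and poorly when it is abundant. A large supplier may then profit from making it scarce. The bonus works against this, because every discarded unit forfeits it. We compute how much protection for groups each level of the bonus can support.

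\subsection{Literature Review}
Baeyens \textit{et al.} \cite{Baeyens} showed that the expected profit of an aggregate can be divided so that no group prefers to leave. Nayyar \textit{et al.} \cite{Nayyar} and Lin and Bitar \cite{Lin} based the shares on realized production and studied the game in which suppliers choose their contracts. The mechanism of \cite{HVY} extends proportional sharing to markets with a bonus. It never rewards curtailment, but it guarantees groups no positive fraction of their savings (Example~\ref{ex:hvy}).

Khazaei and Zhao \cite{KZ1,KZ2} protected groups fully by settling every deviation at the marginal price of the aggregate. Their allocation lies in the core for every realization. They gave a condition on the supply distribution under which a pure equilibrium exists, and showed that without it their mechanism has none for some prices. Recent work compares this mechanism with the nucleolus, the Shapley value and other rules, for participants who do not act strategically \cite{EK}. Strategic curtailment by an aggregator facing the market is studied in \cite{Azizan}.

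The qualitative conflict between stability and monotonicity is classical. A trader in a competitive market can gain by destroying part of her endowment \cite{AP}, and Postlewaite \cite{Post} studied mechanisms that prevent such manipulation. On general cooperative games with at least four players, no core allocation rule is coalitionally monotonic \cite{Young,HC}. Our savings game is a glove market, whose core is known to consist of competitive allocations in many cases \cite{SS69,AH}. Both of our impossibility arguments build on that effect. Kumabe and Yoshida \cite{KY} relax the core to obtain Lipschitz continuous allocations in other games. We are not aware of an earlier result that determines the best core approximation compatible with immunity to curtailment.

\subsection{Contributions and Outline}
The main result is Theorem~\ref{thm:main}, which gives this best approximation, uniformly over the number of suppliers, for all $0\le\lambda<q$. The lower bound assumes neither continuity nor symmetry. The matching mechanism also satisfies individual rationality, no exploitation, fairness and monotonicity. Proposition~\ref{prop:prop} solves the same problem for proportional mechanisms.

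Theorem~\ref{thm:nash} concerns equilibria. It shows that the failure of existence found in \cite{KZ2} for one mechanism cannot be repaired by any other mechanism that selects from the core, or from a sufficiently small enlargement of it.

Section~\ref{sec:model} describes the market. Section~\ref{sec:mech} presents the mechanisms and the lower bound. Section~\ref{sec:nash} treats the contract game. Examples follow in Section~\ref{sec:ex}, and Section~\ref{sec:con} concludes.

\section{Model}\label{sec:model}
\textbf{Notation}: Vectors are bold, $[x]^+=\max\{0,x\}$, and $x(T)=\sum_{i\in T}x_i$ for a set $T$ of suppliers.

\subsection{Market Structure}
We use the market of \cite{HVY}, with suppliers $\N=\{1,\dots,n\}$.
\begin{itemize}
\item \textit{ex-ante:} Supplier $i$ sells a contract $c_i\in[0,c_{i,max}]$ at the forward price $p$.
\item \textit{ex-post:} She delivers $w_i\in[0,c_{i,max}]$. Her deviation is $d_i=c_i-w_i$, and that of the aggregate is $d=d(\N)$.
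\end{itemize}
The aggregate observes delivered energy only. By curtailing her output, a supplier can therefore increase $d_i$.

The total shortfall and total surplus of a group $T$ are
\[
P_T=\sum_{i\in T}[d_i]^+,\qquad Q_T=\sum_{i\in T}[-d_i]^+ .
\]
We write $P=P_\N$ and $Q=Q_\N$, so that $d=P-Q$.

\subsection{System Cost Function}
\begin{assumption}
The imbalance prices satisfy $0\le\lambda<q$. We write $\kappa=q-\lambda$.
\end{assumption}
The system operator charges the aggregate
\begin{equation}
S(d)=q[d]^+-\lambda[-d]^+=\lambda d+\kappa[d]^+ .
\end{equation}
By settling jointly rather than one by one, a group $T$ saves
\begin{equation}
v(T)=\sum_{i\in T}S(d_i)-S(d(T))=\kappa\min\{P_T,Q_T\}.
\end{equation}

\section{Curtailment-Proof Cost Sharing Mechanisms}\label{sec:mech}
\begin{definition}
A \emph{mechanism} is a map $\phi:\R^n\to\R^n$ that charges $\phi_i(\dd)$ to supplier $i$. Her \emph{saving} is $s_i=S(d_i)-\phi_i(\dd)$. We consider the following properties, each required at every $\dd$.
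\begin{enumerate}
\item Budget balance: $\phi(\N)=S(d)$, or equivalently $s(\N)=v(\N)$.
\item Individual rationality: $s_i\ge0$ for all $i$.
\item No exploitation: $d_i=0$ implies $\phi_i=0$.
\item Fairness: $d_i=d_j$ implies $\phi_i=\phi_j$.
\item Monotonicity: $d_i\ge d_j$ implies $\phi_i\ge\phi_j$.
\end{enumerate}
A mechanism with all five properties is \emph{admissible}.
\end{definition}
This list follows \cite{Lin,HVY}. In \cite{HVY}, individual rationality is required only when $S(d_i)\ge0$. Remark~\ref{rem:weak} shows that the difference does not affect our lower bounds.

\begin{definition}
A mechanism is \emph{curtailment-proof} if each $\phi_i$ is nondecreasing in $d_i$ when the other deviations are fixed. For $\eps\in[0,1]$, it is \emph{$\eps$-stable} if at every $\dd$
\begin{equation}\label{eq:stable}
s(T)\ge(1-\eps)\,v(T)\quad\text{for all }T\subseteq\N .
\end{equation}
\end{definition}
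A budget balanced $0$-stable mechanism is one that selects from the ex-post core. Since $v(\{i\})=0$, every $\eps$-stable mechanism is individually rational. With $\sigma=\eps\kappa$, condition \eqref{eq:stable} reads $s(T)\ge(\kappa-\sigma)\min\{P_T,Q_T\}$.

\subsection{Settlement at Internal Prices}
Our two mechanisms have a common form. If $P=0$, they charge $\phi_i=\lambda d_i$. If $P>0$, they assign each supplier an \emph{eligible surplus} $a_i$ by one of the two rules
\[
a_i=[-d_i]^+\quad\text{or}\quad a_i=\min\{[-d_i]^+,P\},
\]
and buy it at an internal price $\eta\in[\lambda,q]$. Put $u=a(\N)/P$. The charges are
\begin{equation}\label{eq:form}
\begin{aligned}
\phi_i&=\xi[d_i]^+-\lambda[-d_i]^+-(\eta-\lambda)a_i,\\
\xi&=S(1-u)+u\eta .
\end{aligned}
\end{equation}
The spread between the two internal prices is
\begin{equation}\label{eq:spread}
\xi-\eta=\begin{cases}(1-u)(q-\eta)&\text{if }u\le1,\\ (u-1)(\eta-\lambda)&\text{if }u\ge1.\end{cases}
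\end{equation}

\begin{lemma}\label{lem:price}
Let $0\le\sigma\le\kappa$. Suppose that, whenever $P>0$:
\begin{itemize}
\item[(a)] $\xi\le q$ and $\xi-\eta\le\sigma$;
\item[(b)] $\eta$ depends on the shortfalls only through $P$, and is nondecreasing in $P$;
\item[(c)] $a_i\eta$ is nondecreasing in the surplus of supplier $i$.
\end{itemize}
Then the mechanism is admissible, curtailment-proof and $(\sigma/\kappa)$-stable.
\end{lemma}
\begin{proof}
If $P=0$, all savings and all $v(T)$ vanish, and the conditions on a single profile are immediate. Let $P>0$. Under either eligibility rule $P[1-u]^+=[P-Q]^+$, because both sides vanish if some surplus is capped. Hence
\begin{equation}\label{eq:bill}
P\xi=\lambda P+\kappa[P-Q]^++(\eta-\lambda)a(\N).
\end{equation}

\textit{Budget balance}: Summing \eqref{eq:form} and using \eqref{eq:bill} gives $\lambda d+\kappa[d]^+$.

\textit{No exploitation, fairness and monotonicity}: By \eqref{eq:bill}, $\xi\ge0$. At a given profile, \eqref{eq:form} therefore applies the same nondecreasing function to every $d_i$, and this function vanishes at zero.

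\textit{Stability and individual rationality}: We have $s_i=(q-\xi)[d_i]^++(\eta-\lambda)a_i$, with both coefficients nonnegative. Moreover $a(T)\ge\min\{Q_T,P\}\ge\min\{P_T,Q_T\}$. Thus
\[
s(T)\ge(q-\xi+\eta-\lambda)\min\{P_T,Q_T\},
\]
and the first factor is at least $\kappa-\sigma$.

\textit{Curtailment}: If $d_i\le0$, supplier $i$ receives $\lambda(|d_i|-a_i)+\eta a_i$, or $\lambda|d_i|$ when $P=0$. This is nonnegative and, by (c), nondecreasing in $|d_i|$. If $d_i>0$, she pays $(d_i/P)\cdot P\xi$. Both factors are nonnegative and nondecreasing in $d_i$, the second by (b) and \eqref{eq:bill}.
\end{proof}

\subsection{Choice of Internal Price}
\subsubsection{Candidate 1}
Call a mechanism \emph{proportional} if $\phi_i=\xi[d_i]^+-\eta[-d_i]^+$ for two numbers $\xi,\eta$ that may depend on the whole profile. Both mechanisms examined in \cite{HVY} have this form.

Let $\rho=(\sqrt q+\sqrt\lambda)^2/4$, so that $\lambda<\rho<q$. Our first candidate takes $a_i=[-d_i]^+$ and
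\begin{equation}\label{eq:cand1}
\eta=\operatorname{median}\{\lambda,\ \rho/u,\ q\},
\end{equation}
with $\eta=q$ if $u=0$. Between the two price limits, the suppliers with surplus divide the fixed sum $\rho P$, as in a trading post \cite{SS77}.

\begin{proposition}\label{prop:prop}
Let $n\ge4$. A budget balanced, curtailment-proof, $\eps$-stable proportional mechanism exists if and only if
\[
\eps\ge\eps_{\rm pr}:=\frac14\cdot\frac{\sqrt q-\sqrt\lambda}{\sqrt q+\sqrt\lambda}.
\]
Candidate 1 is admissible and attains this value.
\end{proposition}
\begin{proof}
Put $\sigma_{\rm pr}=\kappa\eps_{\rm pr}=(\sqrt q-\sqrt\lambda)^2/4$.

\textit{Sufficiency}: If $u\le1$, the spread \eqref{eq:spread} is zero or equals
\[
(1-u)(q-\rho/u)\le(\sqrt q-\sqrt\rho)^2=\sigma_{\rm pr}.
\]
If $u\ge1$, it is zero or equals
\[
(u-1)(\rho/u-\lambda)\le(\sqrt\rho-\sqrt\lambda)^2=\sigma_{\rm pr}.
\]
In the first case $\xi=(1-u)q+u\eta\le q$. In the second, $\xi=\max\{\lambda,\rho-(u-1)\lambda\}\le q$. This proves (a) of Lemma~\ref{lem:price}. Condition (b) holds because $1/u=P/Q$. Condition (c) holds because $a_i\eta$ is the median of $\lambda a_i$, $\rho Pa_i/Q$ and $qa_i$, each nondecreasing in $a_i$.

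\textit{Necessity}: Suppose that $\sigma=\eps\kappa<\sigma_{\rm pr}$. By enlarging $\eps$ we may assume $\sigma>0$. For $u>0$ and small $\delta>0$, consider
\[
\dd=(1-\delta,\ \delta,\ -\delta,\ \delta-u,\ 0,\dots,0).
\]
Budget balance gives $\xi=S(1-u)+u\eta$, so \eqref{eq:spread} holds. Stability of $\{2,3\}$ gives $\xi-\eta\le\sigma$. Hence $\eta\ge q-\sigma/(1-u)$ when $u<1$, and $\eta\le\lambda+\sigma/(u-1)$ when $u>1$.

Supplier 4 receives $(u-\delta)\eta$, which must be nondecreasing in $u$. Letting $\delta\to0$, we obtain for all $0<u<1<u'$
\[
u\Big(q-\frac{\sigma}{1-u}\Big)\le u'\Big(\lambda+\frac{\sigma}{u'-1}\Big).
\]
The left side has maximum $(\sqrt q-\sqrt\sigma)^2$, and the right side has infimum $(\sqrt\lambda+\sqrt\sigma)^2$. Therefore $2\sqrt\sigma\ge\sqrt q-\sqrt\lambda$, a contradiction.
\end{proof}

\subsubsection{Candidate 2}
In the last argument, one supplier receives the internal price for more energy than all the others can use. Our second candidate caps eligible surplus at $P$, as claims are truncated in bankruptcy problems \cite{CMT}. It also lets the price depend on how the surplus is distributed. Define
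\begin{equation}\label{eq:star}
\sigma^*=\max_{0\le x\le1}\,(qx^2-\lambda)\frac{1-x}{1+x},\qquad \eps^*=\frac{\sigma^*}{\kappa}.
\end{equation}
Note that $0<\sigma^*\le\kappa$. Let
\[
g(u)=\Big[q-\frac{\sigma^*}{1-u}\Big]^+\quad(0\le u<1),
\]
and $g(u)=0$ for $u\ge1$. This function is continuous and nonincreasing. Set $a_i=\min\{[-d_i]^+,P\}$ and $y_i=a_i/P\in[0,1]$. The internal price is
\begin{equation}\label{eq:cand2}
\eta(\y)=\max\Big\{\lambda,\ \max_{\rr\in[0,1]^n}g(\rr\cdot\y)\prod_{i=1}^n r_i\Big\}.
\end{equation}

The formula has the following meaning. By \eqref{eq:spread}, a spread of at most $\sigma^*$ requires a price of at least $g(u)$. If supplier $i$ keeps only a fraction $r_i$ of her eligible surplus, the price may rise by a factor of at most $1/r_i$. Formula \eqref{eq:cand2} collects the lower bounds that result from every sequence of such curtailments. The next lemma shows that these bounds never push the price too high when surplus is abundant.

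\begin{lemma}\label{lem:key}
If $\y\in[0,1]^n$ and $y(\N)=1+b$ with $b>0$, then $\eta(\y)\le\lambda+\sigma^*/b$.
\end{lemma}
\begin{proof}
The hypothesis forces $n\ge2$. Fix $\rr$ for which the term in \eqref{eq:cand2} is positive. Then every $r_i>0$, the number $z=1-\rr\cdot\y$ is positive, and $g(\rr\cdot\y)=q-\sigma^*/z$. Relabel so that $r_1\le r_2\le\dots\le r_n$. Since $y_1\le1$,
\[
1-z\ \ge\ r_1y_1+r_2(1+b-y_1)\ \ge\ r_1+r_2b .
\]
Put $x=\sqrt{r_1}$. Then $0<z+r_2b\le1-x^2$, and the Cauchy--Schwarz inequality gives
\[
\frac{x^2}{z}+\frac1{r_2b}\ \ge\ \frac{(1+x)^2}{z+r_2b}\ \ge\ \frac{1+x}{1-x}.
\]
By \eqref{eq:star}, it follows that $qx^2-\lambda\le\sigma^*\big(x^2/z+1/(r_2b)\big)$. Equivalently,
\[
r_1\Big(q-\frac{\sigma^*}{z}\Big)\le\lambda+\frac{\sigma^*}{r_2b}.
\]
Multiply by $r_2$, and use $\prod_ir_i\le r_1r_2$ and $r_2\lambda\le\lambda$.
\end{proof}

\begin{proposition}\label{prop:opt}
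For every $n$, Candidate 2 is admissible, continuous, curtailment-proof and $\eps^*$-stable.
\end{proposition}
\begin{proof}
We have $\lambda\le\eta\le q-\sigma^*$ and $u=y(\N)$. We check the conditions of Lemma~\ref{lem:price}.

(a) If $u<1$, the choice $\rr=(1,\dots,1)$ gives $\eta\ge q-\sigma^*/(1-u)$. If $u>1$, Lemma~\ref{lem:key} gives $\eta\le\lambda+\sigma^*/(u-1)$. If $u=1$, the spread is zero. So \eqref{eq:spread} gives $\xi-\eta\le\sigma^*$ in all cases, and then $\xi\le q$.

(b) Each $y_i$ is nonincreasing in $P$, and $\eta$ is nonincreasing in each $y_i$.

(c) Let $\y'$ be obtained from $\y$ by raising $y_i$ to $y_i'>y_i$. Given $\rr$, replace $r_i$ by $r_iy_i/y_i'$ to obtain $\rr'\in[0,1]^n$. Then $\rr'\cdot\y'=\rr\cdot\y$ and $y_i'\prod_jr_j'=y_i\prod_jr_j$. Since also $y_i'\lambda\ge y_i\lambda$, we get $y_i'\eta(\y')\ge y_i\eta(\y)$.

Finally, $\eta$ and $\xi$ are continuous and bounded on $\{P>0\}$. Continuity of \eqref{eq:form} at $P=0$ follows from $[d_i]^+\le P$ and $a_i\le P$.
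\end{proof}

\begin{remark}\label{rem:comp}
For a fixed value of $\rr\cdot\y$, the product in \eqref{eq:cand2} is maximized by $r_i=\min\{1,h/y_i\}$ for a common level $h$, with $r_i=1$ if $y_i=0$. The price is therefore found by a search over one variable, without enumerating groups.
\end{remark}

\subsection{A Lower Bound for All Mechanisms}
We now drop every restriction on the form of the mechanism.

\begin{lemma}\label{lem:lower}
Let $k,\ell,t$ be positive integers with $\ell+t<k$, and let $n\ge k+\ell+1$. If a mechanism is budget balanced, curtailment-proof and $\eps$-stable, then $\sigma=\eps\kappa$ satisfies
\begin{equation}\label{eq:lower}
t\Big(q-\frac{\sigma k}{k-\ell-t}\Big)\le\lambda k+\frac{\sigma k^2}{\ell}.
\end{equation}
\end{lemma}
\begin{proof}
Let $A$ be a set of $k$ suppliers with deviation $1$, and $B$ a set of $\ell$ suppliers with deviation $-1$. Supplier $1$ belongs to neither set. All remaining suppliers have deviation zero, and their savings are nonnegative.

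We consider two values of $d_1$. In each case $\alpha$ and $\beta$ denote the average savings in $A$ and $B$. When a group contains only part of $A$ or $B$, we average \eqref{eq:stable} over all choices of that part.

\textit{Case $d_1=-t$}: Budget balance gives
\[
s_1+\ell\beta+k\alpha\le\kappa(\ell+t).
\]
Supplier $1$, all of $B$, and $\ell+t$ members of $A$ form a group, so
\[
s_1+\ell\beta+(\ell+t)\alpha\ge(\kappa-\sigma)(\ell+t).
\]
Subtracting yields $(k-\ell-t)\alpha\le\sigma(\ell+t)$, that is, $\alpha+\sigma\le\sigma k/(k-\ell-t)$. The groups formed by supplier $1$ and $t$ members of $A$ give $s_1\ge t(\kappa-\sigma-\alpha)$. She receives $\lambda t+s_1$, which is therefore at least the left side of \eqref{eq:lower}.

\textit{Case $d_1=-k$}: Budget balance gives
\[
s_1+\ell\beta+k\alpha\le\kappa k .
\]
The group $\{1\}\cup A$ gives $s_1+k\alpha\ge(\kappa-\sigma)k$, so $\beta\le\sigma k/\ell$. The pairs with one member in $A$ and one in $B$ give $\alpha\ge\kappa-\sigma-\beta$. Substituting in the budget inequality,
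\[
s_1\le\sigma k+(k-\ell)\beta\le\sigma k^2/\ell .
\]
She receives $\lambda k+s_1$, which is at most the right side of \eqref{eq:lower}.

Supplier $1$ can pass from the second case to the first by curtailing $k-t$ units. This must not increase what she receives.
\end{proof}

\begin{theorem}\label{thm:main}
Let $0\le\lambda<q$, and let $\eps^*$ be given by \eqref{eq:star}.
\begin{enumerate}
\item For every $n$ there is an admissible, continuous, curtailment-proof and $\eps^*$-stable mechanism.
\item If $\eps<\eps^*$, then for all sufficiently large $n$ no budget balanced mechanism is both curtailment-proof and $\eps$-stable.
\end{enumerate}
\end{theorem}
\begin{proof}
Part 1 is Proposition~\ref{prop:opt}. For part 2, let $\sigma=\eps\kappa<\sigma^*$. Choose a rational $x\in(0,1)$ with
\[
qx^2-\lambda>\sigma\frac{1+x}{1-x}.
\]
Choose a positive integer $k$ such that $\ell=k(1-x)$ and $t=kx^2$ are integers. Then $k-\ell-t=kx(1-x)>0$. For $n\ge k+\ell+1$, dividing \eqref{eq:lower} by $k$ gives
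\[
qx^2-\frac{\sigma x}{1-x}\le\lambda+\frac{\sigma}{1-x},
\]
which contradicts the choice of $x$.
\end{proof}

For $\lambda=0$, the maximizer in \eqref{eq:star} solves $x^2+x=1$, and
\[
\eps^*=x^5=\frac{5\sqrt5-11}{2}=0.0901\ldots
\]
Five suppliers come close to this value, since $(k,\ell,t)=(3,1,1)$ in Lemma~\ref{lem:lower} gives $\eps\ge1/12$.

\begin{remark}\label{rem:weak}
The lower bounds in Proposition~\ref{prop:prop} and Lemma~\ref{lem:lower} use \eqref{eq:stable} only for groups with $d(T)=0$. For these groups it says $\phi(T)\le\sigma P_T$, an approximate group version of no exploitation. The bounds thus hold under this requirement alone, together with budget balance and curtailment-proofness. In particular, they hold with the weaker individual rationality of \cite{HVY}.
\end{remark}

\section{Contract Game and Nonexistence of Nash Equilibria}\label{sec:nash}
\subsection{Contract Game Formulation}
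In the contract game, $\w$ is drawn from a commonly known distribution, and there is no curtailment. Before $\w$ is realized, supplier $i$ chooses $c_i\in[0,c_{i,max}]$. Her payoff is
\[
\pi_i(\cc)=pc_i-\E[\phi_i(\cc-\w)].
\]
A \emph{pure strategy Nash equilibrium} is a profile $\cc$ at which each $c_i$ maximizes $\pi_i(\cdot,\cc_{-i})$. Its existence is the notion of market stability considered in \cite{HVY}. We ask whether it can be guaranteed together with stability for groups.

\subsection{Nonexistence of Nash Equilibria}
The standard way to obtain an equilibrium is to make $\phi_i$ convex in $d_i$, so that the game is concave. Such mechanisms face the limit for $\lambda=0$, whatever the actual bonus is.

\begin{corollary}
Let $0\le\lambda<q$ and $\eps<(5\sqrt5-11)/2$. For all sufficiently large $n$, no budget balanced $\eps$-stable mechanism has every $\phi_i$ convex in $d_i$ on $\R$.
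\end{corollary}
\begin{proof}
The map $\psi_i=\phi_i-\lambda d_i$ is budget balanced and $\eps$-stable for penalty $\kappa$ and bonus $0$, since the savings are unchanged. It is convex in $d_i$, and individual rationality gives $\psi_i\le0$ for $d_i\le0$. A convex function that is bounded above on a left half-line is nondecreasing. So $\psi$ is curtailment-proof, contrary to Theorem~\ref{thm:main}.
\end{proof}

For small $\eps$, giving up convexity does not help.

\begin{theorem}\label{thm:nash}
Let $0\le\lambda<p<q$. There are a number $\eps_0>0$ and a finite aggregate with independent two-valued outputs such that no budget balanced $\eps_0$-stable mechanism induces a contract game with a pure strategy Nash equilibrium. This holds even for mechanisms designed with knowledge of the distribution.
\end{theorem}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

\begin{remark}
Candidate 2 is continuous, so its contract game has an equilibrium in mixed strategies \cite{Glicksberg}. We do not claim that either candidate always has a pure one.
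\end{remark}

\section{Illustrative Examples}\label{sec:ex}
The first two examples show how the existing mechanisms fail the two requirements. The third shows the effect of the bonus. Computed decimals are rounded, and no proof depends on them.

\begin{example}\label{ex:hvy}
Let $\dd=(k,1,-1)$ with $k>0$. The mechanism proposed in \cite{HVY} charges $qk/(k+1)$ to supplier 2 and pays nothing to supplier 3. On their own these two would pay nothing and save $\kappa$. In the aggregate they save $\kappa-qk/(k+1)$, which tends to $-\lambda$ as $k$ grows. The mechanism is therefore not $\eps$-stable for any $\eps<1$.
\end{example}

\begin{example}
Take $q=1.5$ and $\lambda=0.4$, as in \cite{HVY}. Let $\dd=(1,1,1,-1,-3)$, and suppose that supplier 5 curtails two units. By the proof of Lemma~\ref{lem:lower}, every core allocation pays her at most $1.2$ before curtailment and at least $1.5$ after it. This covers both the mechanism of \cite{KZ1} and the nucleolus.

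Here $\sigma^*=0.0636$. Before curtailment, Candidate 2 sets $(\eta,\xi)=(0.559,0.612)$ and pays her $1.68$. Afterwards it sets $(\eta,\xi)=(1.309,1.373)$ and pays her $1.31$. At these market prices it guarantees every group more than $94\%$ of its own savings, at every profile and for every $n$.
\end{example}

\begin{example}
Both limits depend only on $\lambda/q$:
\[
\begin{array}{c|cccc}
\lambda/q&0&0.25&0.5&0.75\\ \hline
\eps^*&0.090&0.060&0.036&0.017\\
\eps_{\rm pr}&0.250&0.083&0.043&0.018
\end{array}
\]
Among these cases, insisting on proportionality costs most when there is no bonus.
\end{example}

\section{Conclusion}\label{sec:con}
We determined the largest share of its own savings that every group can be guaranteed, in aggregates of all sizes, by a budget balanced mechanism that never rewards curtailment. The share is about $91\%$ without a bonus and tends to $100\%$ as the bonus approaches the penalty. We also showed that a guarantee sufficiently close to $100\%$ is incompatible with the existence of pure contract equilibria for all supply distributions.

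The number $\eps_0$ in Theorem~\ref{thm:nash} comes from a compactness argument, and its best value remains open. It would also be useful to know the exact limit in Theorem~\ref{thm:main} for each fixed number of suppliers.

\appendices
\section{Proof of Theorem \ref{thm:nash}}
We combine two large suppliers with many small ones. The small suppliers force marginal pricing and fix the probability of a net shortfall. One of the large suppliers then gains by changing that probability.

\subsection{The aggregate}
Let $\gamma=(p-\lambda)/\kappa\in(0,1)$, $\mu=\min\{\gamma,1-\gamma\}$ and $L=20/\mu$. Suppliers 1 and 2 have capacities $4$ and $5$. There are also $m\ge L$ \emph{small} suppliers, each of capacity $\delta=L/m$. Independently, each supplier produces nothing with probability $\gamma$, and her full capacity otherwise.

Since $p=\gamma q+(1-\gamma)\lambda$, we have
\[
pc_i-\E[S(d_i)]=(1-\gamma)\lambda c_{i,max}
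\]
for every contract $c_i$. Thus each supplier maximizes her expected saving. We measure savings in units of $\kappa$, so that $v(T)=\min\{P_T,Q_T\}$.

Let $K(\dd)$ be the core, the set of vectors with $s(\N)=v(\N)$ and $s(T)\ge v(T)$ for all $T$. Its elements satisfy
\begin{equation}\label{eq:marg}
0\le s_i\le v(\N)-v(\N\setminus\{i\})\le|d_i|\le c_{i,max}.
\end{equation}
It contains the marginal price allocation of \cite{KZ1},
\[
\hat s_i=\begin{cases}[-d_i]^+&\text{if }d>0,\\ [d_i]^+&\text{if }d\le0.\end{cases}
\]
Let $\underline U_i(\cc)$ and $\overline U_i(\cc)$ be the expectations of the minimum and the maximum of $s_i$ over $K(\cc-\w)$, and let $\hat U_i(\cc)=\E[\hat s_i]$. Call $\cc$ \emph{supportable} if
\[
\overline U_i(\cc)\ge\underline U_i(c_i',\cc_{-i})
\]
for every $i$ and every feasible $c_i'$.

\subsection{Preliminary results}
Let $G$ be the event that $|d|>2\delta$ and $\sum_{j\text{ small}}|d_j|\ge19$.

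\begin{lemma}\label{lem:unique}
As $m\to\infty$, $\Pr(G)\to1$, and both $\underline U_i(\cc)$ and $\overline U_i(\cc)$ equal $\hat U_i(\cc)+c_{i,max}\cdot o(1)$. These estimates are uniform in $i$ and $\cc$.
\end{lemma}
\begin{proof}
A small supplier has $\E|d_j|=\gamma c_j+(1-\gamma)(\delta-c_j)\ge\mu\delta$. The sum in the definition of $G$ therefore has mean at least $20$ and variance at most $L^2/m$. Given $w_1$ and $w_2$, the condition $|d|\le2\delta$ confines a binomial variable with parameters $m$ and $1-\gamma$ to at most five values. This has probability $O(m^{-1/2})$. With Chebyshev's inequality, we get $\Pr(G)\to1$ uniformly.

By \eqref{eq:marg}, it remains to show that $K(\dd)=\{\hat s\}$ on $G$. Suppose $d>0$; the other case is symmetric. Let $P_0$ and $Q_0$ be the total shortfall and surplus of the small suppliers. Then $P_0+9>Q_0$ and $P_0+Q_0\ge19$, so $P_0>5$.

Let $s\in K(\dd)$, and let $J$ be the set of small suppliers with a shortfall. Removing one $j\in J$ does not change $v(\N)$, because $d_j\le\delta<d$. By \eqref{eq:marg}, $s_j=0$. For any supplier $i$ with a surplus, $|d_i|\le5<P_0$, so
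\[
s_i=s(J\cup\{i\})\ge v(J\cup\{i\})=|d_i|.
\]
These lower bounds add up to $Q=v(\N)$. Hence $s=\hat s$.
\end{proof}

\begin{lemma}\label{lem:none}
For all sufficiently large $m$, no contract profile is supportable.
\end{lemma}
\begin{proof}
Suppose that supportable profiles $\cc$ exist along a sequence $m\to\infty$. Let $\tau=\Pr(d>0)$, and let $C$ be the total contract of the small suppliers. Passing to a subsequence, assume that $\tau$, $C$, $c_1$ and $c_2$ converge. The total output of the small suppliers tends to $(1-\gamma)L$ in probability.

\textit{Step 1: $\tau\to\gamma$.} Let $j$ be small. The variable $d-d_j$ is independent of $w_j$, does not depend on $c_j$, and has the sign of $d$ on $G$. Applying this at $\cc$ and at $(c_j',\cc_{-j})$ gives, uniformly in $j$ and $c_j'$,
\[
\hat U_j(c_j',\cc_{-j})=\tau(1-\gamma)(\delta-c_j')+(1-\tau)\gamma c_j'+o(\delta).
\]
By supportability and Lemma~\ref{lem:unique}, $(\gamma-\tau)(c_j'-c_j)\le o(\delta)$. Summing over $j$ with $c_j'=0$, and then with $c_j'=\delta$, yields
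\[
(\tau-\gamma)C\le o(1),\qquad(\gamma-\tau)(L-C)\le o(1).
\]
If $\lim\tau>\gamma$, then $C\to0$. Since $(1-\gamma)L\ge20>9$, this forces $\tau\to0$, a contradiction. If $\lim\tau<\gamma$, then $C\to L$. Since $\gamma L\ge20>9$, this forces $\tau\to1$, again a contradiction.

\textit{Step 2: $\hat U_2(\cc)\to0$.} Let $\zeta=\lim(c_1+c_2+C)-(1-\gamma)L$. Then $d-(\zeta-w_1-w_2)\to0$ in probability. If $\zeta<4$, then $\lim\tau\le\gamma^2<\gamma$. If $\zeta>5$, then $\lim\tau\ge1-(1-\gamma)^2>\gamma$. So $4\le\zeta\le5$.

Write $\tau_a=\Pr(d>0\mid w_1+w_2=a)$ for $a\in\{0,4,5,9\}$. Then $\tau_0\to1$ and $\tau_9\to0$. Step 1 gives
\[
\gamma^2+\gamma(1-\gamma)(\tau_4+\tau_5)\to\gamma,
\]
so $\tau_4+\tau_5\to1$. If $\zeta>4$ then $\tau_4\to1$, and if $\zeta<5$ then $\tau_5\to0$. At least one of these conditions holds, so both limits hold. With probability tending to one, the aggregate thus has a shortfall exactly when $w_2=0$. Whenever this is so, $\hat s_2=0$.

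\textit{Step 3: supplier 2 deviates.} If $c_2\le5/2$, let $c_2'=c_2+2$. On the event $(w_1,w_2)=(0,5)$ her surplus is then at least $1/2$. Since $\zeta+2>5$, the aggregate has a shortfall with conditional probability tending to one.

If $c_2>5/2$, let $c_2'=c_2-2$. On the event $(w_1,w_2)=(4,0)$ her shortfall is then at least $1/2$. Since $\zeta-2<4$, the aggregate has a surplus with conditional probability tending to one.

In both cases $\hat U_2(c_2',\cc_{-2})\ge\gamma(1-\gamma)/2-o(1)$. With Step 2 and Lemma~\ref{lem:unique}, this contradicts supportability.
\end{proof}

\subsection{Main proof}
\begin{proof}
Fix $m$ as in Lemma~\ref{lem:none}. If the theorem fails for this aggregate, there are $\eps_k\to0$ and budget balanced $\eps_k$-stable mechanisms with pure equilibria $\cc^k$. We may assume $\cc^k\to\cc$. Let $s^k(\cdot)$ denote the savings under the $k$th mechanism. They are nonnegative and sum to $v(\N)$, so they are uniformly bounded over all feasible contracts and outputs.

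The values $v(T)$ are continuous in $\dd$. Hence, for each of the finitely many outcomes $\w$, every limit point of $s^k(\cc^k-\w)$ lies in $K(\cc-\w)$. The same is true after replacing the contract of supplier $i$ by a fixed $c_i'$. The equilibrium condition now gives
\begin{align*}
\overline U_i(\cc)&\ge\limsup_k\E\big[s_i^k(\cc^k-\w)\big]\\
&\ge\liminf_k\E\big[s_i^k\big((c_i',\cc^k_{-i})-\w\big)\big]\ge\underline U_i(c_i',\cc_{-i}).
\end{align*}
So $\cc$ is supportable, contrary to Lemma~\ref{lem:none}. The aggregate was fixed before the mechanisms were chosen, so they may depend on its distribution.
\end{proof}

\end{document}
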